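# Sharp complexity of Gaussian-radial-basis networks on Bessel-potential classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation of Bessel-potential classes by networks of $n$ Gaussian units with free centers, widths and coefficients is studied. For integrable weights supported in a ball, the worst-case $\mathcal L^2$-error is determined jointly in $n$, the radius, and the number $d\ge2$ of variables. Upper and lower bounds agree up to factors independent of $d$ for all $n\le 2^d$, and up to a power of $\log n$ for larger $n$. For weights supported in a cube and smoothness $r$, the exponent $1/2$ in the bound of Kainen, Kůrková and Sanguineti is raised to $r/d$, with an explicit constant that has the same decay in $d$ when $r-d/2$ is fixed. Implications for tractability are derived.

*Keywords:* Gaussian networks; Worst-case error; Bessel potentials; Hermite functions; Preasymptotics; Tractability

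## 1. Introduction

Every square-integrable function on $\mathbb R^d$ is a limit of Gaussian radial-basis-function (RBF) networks [14]. The cost of such an approximation is the number $n$ of hidden units. In high dimension, an estimate of this cost is informative only if its dependence on $d$ is known.

Kainen, Kůrková and Sanguineti [8, Theorem 4.4] gave such an estimate for $f=w*\beta_r$, where $\beta_r$ is the Bessel potential of order $r>d/2$. Let $G$ be the set of scaled and translated Gaussians. Apart from a term $\|f\|^2_{\mathcal L^2}$ subtracted under a square root, their bound is
$$\|f-\operatorname{span}_nG\|_{\mathcal L^2}\le k(r,d)\,n^{-1/2}\|w\|_{\mathcal L^1},\qquad k(r,d)=\frac{(\pi/2)^{d/4}\,\Gamma(r/2-d/4)}{\Gamma(r/2)}.\tag{1}$$
The second part of their theorem replaces $\|w\|_{\mathcal L^1}$ by $\nu^{1/2}\|w\|_{\mathcal L^2}$, where $\nu$ is the measure of the support of $w$.

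Faster rates are known in fixed dimension. Kyriazis and Petrushev [9] and Hangelbroek and Ron [7] obtained the order $n^{-r/d}$ on Besov and Triebel–Lizorkin classes. Maiorov and Meir [11] proved lower bounds of this order up to logarithms. Makovoz [12] and Siegel and Xu [16] improved the exponent $1/2$ for compact and for smoothly parameterized dictionaries. These works do not determine how the constants depend on $d$. Mhaskar and Mao [13] combined exponents above $1/2$ with constants polynomial in $d$. Theirs are upper bounds in the supremum norm, for kernels on compact sets, and they carry a logarithmic factor.

We determine the dependence on $n$ and $d$ together. Put $s=r-d/2$, and let $\mathcal A_d(R)$ consist of all $w*\beta_r$ such that $\|w\|_{\mathcal L^1}\le1$ and $w$ vanishes outside the ball of radius $R\ge1$ about the origin. For $d\ge2$ and $n\le2^d$, our main result (Theorem 5.4) shows that the worst-case error over this class is
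$$\mathcal E(n,d,R):=\frac{k(r,d)}{(n+\sqrt d)^{1/2}}\,\min\Big\{1,\frac{R}{\rho(n,d)}\Big\}^{s},\tag{2}$$
up to factors depending on $s$ alone. Here $\rho$ is an explicit function with
$$\rho(n,d)^2\asymp\begin{cases}1,& n\le d,\\ \ln n\,/\ln(1+d/\ln n),& d\le n\le 2^d,\\ d\,n^{2/d},& n\ge2^d.\end{cases}$$
For $n>2^d$ the upper bound remains valid, while our lower bound loses a power of $\log n$. For $R=\infty$ there is no loss for any $n$. Thus, when $n\ge\sqrt d$, any substantial improvement of (1) must use more information about $w$ than its $\mathcal L^1$-norm. Theorem 4.1 gives such an improvement for every $w\in\mathcal L^1$.

For $w$ supported in $[-1,1]^d$ we obtain, for all $n$, $d$ and $r>d/2$,
$$\|f-\operatorname{span}_nG\|_{\mathcal L^2}\le5\,(6000\,r/d)^{2s}\,k(r,d)\,n^{-r/d}\,\|w\|_{\mathcal L^1}.\tag{3}$$
The exponent is that of [7,9]. What is new, to our knowledge, is that it can be attained with the factor $k(r,d)$, together with the two-sided estimate (2). We also strengthen the second part of the theorem of [8] without additional hypotheses. Numerical constants have not been optimized.

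Section 2 contains notation and a refinement of the Maurey–Jones–Barron estimate. Section 3 constructs a space of Hermite functions that is close, on average, to the Gaussians making up a Bessel potential. Section 4 deduces the upper bounds. Section 5 proves the lower bounds and the main theorem, and Section 6 treats tractability.

## 2. Approximation by networks with n Gaussian units

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal L^2$, $\|\cdot\|_1$ for the $\mathcal L^1$-norm, and $|\cdot|$ for the Euclidean norm. The distance from $f$ to a set $A$ is $\|f-A\|$. The set $\operatorname{span}_nG$ consists of the real linear combinations of $n$ functions $e^{-b|x-y|^2}$ with $b>0$ and $y\in\mathbb R^d$.

Throughout, $n$ and $d$ are positive integers, $s=r-d/2>0$, and $k=k(r,d)$. The symbols $c_s,C_s$ denote positive constants that depend only on $s$ and may change from line to line. We write $\asymp_s$ for two-sided estimates with such constants, and $\asymp$ when the constants are absolute.

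The normalized Gaussians are
$$g_{t,y}(x)=(2\pi t)^{-d/4}e^{-|x-y|^2/(4t)},\qquad t>0,\ y\in\mathbb R^d.$$
The same notation is used in other dimensions, the dimension being that of the center. Completing the square gives
$$\langle g_{t,y},g_{t',y'}\rangle=\cosh\big(\tfrac12\ln(t/t')\big)^{-d/2}\exp\Big(-\frac{|y-y'|^2}{4(t+t')}\Big).\tag{4}$$
The first factor is controlled by
$$u^2/9\le\ln\cosh(u/2)\le u^2/8\qquad(|u|\le1).\tag{5}$$

The *Bessel potential* $\beta_r$ has unitary Fourier transform $(1+|\xi|^2)^{-r/2}$. Let $\varphi_s(t)=t^{s/2-1}e^{-t}/\Gamma(s/2)$, a probability density on $(0,\infty)$. After a change of variable, [8, Proposition 3.1] is the first of the formulas
$$\beta_r=k\int_0^\infty g_{t,0}\,\varphi_s(t)\,dt,\qquad w*\beta_r=k\int_{\mathbb R^d}\int_0^\infty g_{t,y}\,\varphi_s(t)\,w(y)\,dt\,dy.\tag{6}$$
The second follows for $w\in\mathcal L^1$. Both are Bochner integrals in $\mathcal L^2$. From $\|\beta_r\|^2=\pi^{d/2}\Gamma(s)/\Gamma(r)$ [8, (11)] and the duplication formula,
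$$\frac{\|\beta_r\|^2}{k^2}=\frac{\Gamma((s+1)/2)\,\Gamma(r/2)}{\Gamma(s/2)\,\Gamma((r+1)/2)}\asymp_s d^{-1/2}.\tag{7}$$
Integrating the inequalities $\ln x-1/x\le\Gamma'(x)/\Gamma(x)\le\ln x$ yields
$$\big((1+x)/e\big)^x\le\Gamma(1+x)\le(1+x)^x\qquad(x\ge0).\tag{8}$$

For an integer $L\ge0$, let $D(L)=L(L+1)\cdots(L+d-1)/d!$ be the dimension of the polynomials of degree less than $L$ in $d$ variables. Define
$$\ell=\max\{L:D(L)\le n\},\qquad \rho=\rho(n,d)=\big(\ell(1+\ell/d)\big)^{1/2}.$$
Estimates of the following kind are standard in the study of preasymptotics; see, e.g., [4].

**Lemma 2.1.**

(i) *If $n\le d$, then $\ell=1$ and $1\le\rho\le\sqrt2$.*

(ii) *If $2\le d\le n\le2^d$, then $\rho^2\asymp\ln n/\ln(1+d/\ln n)$.*

(iii) *If $n\ge2^d$, then $\ell\ge d/5$ and $\sqrt d\,n^{1/d}/(e\sqrt6)\le\rho\le\sqrt{2d}\,n^{1/d}$.*

**Proof.** We use $D(\ell)\le n<D(\ell+1)=\binom{\ell+d}{d}$ and $(a/b)^b\le\binom ab\le(ea/b)^b$. Part (i) holds because $D(1)=1$ and $D(2)=d+1$.

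In (ii), $\binom{2d}d>2^d$ gives $\ell\le d$, so $\rho^2\asymp\ell$. Also $n<D(\ell+1)\le(d+1)n\le n^3$. Hence $\ln n\asymp\ell\ln(1+x)$ with $x=d/\ell\ge1$. It follows that $d/\ln n\asymp x/\ln(1+x)$, and so $\ln(1+d/\ln n)\asymp\ln(1+x)$.

In (iii), $\ell<d/5$ would imply $n<(e(1+d/\ell))^\ell\le(6e)^{d/5}<2^d$. Thus $\ell\ge d/5$, and $\rho^2\ge d(1+\ell/d)^2/6$. Both bounds on $\rho$ now follow from $(\ell/d)^d\le n\le(e(1+\ell/d))^d$. □

We shall use *Schmidt's theorem* [15]: the squared Hilbert–Schmidt distance from a Hilbert–Schmidt operator to the operators of rank at most $j$ is the sum of the squares of its singular values after the $j$ largest.

In the Maurey–Jones–Barron estimate [2], each unit contributes its norm. In the next theorem it contributes only its distance from a subspace. The subspace is auxiliary and need not be spanned by Gaussians. The proof is a reweighted form of the volume-sampling argument of Belhadji, Bardenet and Chainais [3], which builds on [5,6].

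**Theorem 2.2.** *Let $f=\int g_{t,y}\,d\mu(t,y)$ for a finite signed Borel measure $\mu$, and let $V\subset\mathcal L^2$ be a subspace of dimension $j\le n$. Then*
$$\|f-\operatorname{span}_nG\|\le(n+1-j)^{-1/2}\int\|g_{t,y}-V\|\,d|\mu|(t,y).$$

**Proof.** The map $(t,y)\mapsto g_{t,y}$ is bounded and continuous. It is therefore an $\mathcal L^1(|\mu|)$-limit of maps taking finitely many values among the $g_{t,y}$. So it suffices to treat $f=\sum_{i=1}^Nc_ig_i$, with normalized Gaussians $g_i$ and $c_i\ne0$.

Choose $\delta_i>\|g_i-V\|$, and put
$$A=\sum_i|c_i|\delta_i,\qquad a_i=(|c_i|\delta_i)^{1/2},\qquad v_i=c_ig_i/a_i.$$
Define $T:\mathbb R^N\to\mathcal L^2$ by $Te_i=v_i$. Then $f=Ta$ and $|a|^2=A$. We may assume that $T$ has rank greater than $n$, since otherwise $f\in\operatorname{span}_nG$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $T^*T$. By Schmidt's theorem,
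$$\sum_{i>j}\lambda_i\le\sum_i\|v_i-V\|^2\le A.$$

Let $E_q=\|\Lambda^qT\|^2_{HS}$, the $q$th elementary symmetric function of the $\lambda_i$. Every set of $n+1$ indices contains at least $n+1-j$ indices greater than $j$. Hence $(n+1-j)E_{n+1}\le AE_n$.

For an $n$-element set $U$ of indices, let $v_U$ and $e_U$ be the corresponding exterior products. Exterior multiplication by $a$ has norm at most $|a|$. Therefore
$$\sum_U\|v_U\|^2\,\|f-\operatorname{span}\{v_i\}_{i\in U}\|^2=\sum_U\|v_U\wedge f\|^2=\sum_U\|\Lambda^{n+1}T(e_U\wedge a)\|^2\le AE_{n+1}.$$
Since $\sum_U\|v_U\|^2=E_n>0$, some $U$ gives squared distance at most $A^2/(n+1-j)$. Let each $\delta_i$ decrease to $\|g_i-V\|$. □

## 3. Approximation of Gaussian units by Hermite functions

For real $\sigma,L>0$, let $H(\sigma,L)$ be the space of functions $Pg_{\sigma,0}$, where $P$ is a polynomial of degree at most $L-1$. Its dimension is $D(\lfloor L\rfloor)$, and it is $\{0\}$ when $L<1$. We first estimate the distance of one Gaussian from this space, using Bargmann's transform [1].

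**Proposition 3.1.** *Let $\sigma,t,L,p>0$ and $y\in\mathbb R^d$. Put*
$$a=\frac{(t-\sigma)^2}{4t\sigma},\qquad M=da+\frac{|y|^2}{4\sigma},$$
*and let $A\ge\max\{1,a\}$. Then*
$$\|g_{t,y}-H(\sigma,L)\|\le\Big(\frac{1+3M+12pA}{L}\Big)^p.$$

**Proof.** First let $d=1$. The Hermite functions $h_i$ at scale $\sigma$ form an orthonormal basis and satisfy
$$\sum_i h_i(x)\,\zeta^i/\sqrt{i!}=e^{x\zeta/\sqrt\sigma-\zeta^2/2}g_{\sigma,0}(x).$$
Put $c_i=\langle g_{t,y},h_i\rangle$. The product $g_{t,y}g_{\sigma,0}$ is $c_0$ times a normal density with mean $y\sigma/(t+\sigma)$ and variance $2t\sigma/(t+\sigma)$. Hence
$$\Phi(\zeta):=\sum_i\frac{c_i\zeta^i}{\sqrt{i!}}=c_0e^{\gamma\zeta+\kappa\zeta^2/2},\qquad\gamma=\frac{y\sqrt\sigma}{t+\sigma},\quad\kappa=\frac{t-\sigma}{t+\sigma}.$$
For $z>0$ with $|\kappa|z<1$, integration with respect to area gives
$$\sum_ic_i^2z^i=\frac1\pi\int_{\mathbb C}|\Phi(\sqrt z\,\zeta)|^2e^{-|\zeta|^2}=\frac{c_0^2}{\sqrt{1-\kappa^2z^2}}\exp\frac{\gamma^2z}{1-\kappa z}.$$
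Divide by the value at $z=1$, which is $1$, and multiply over the coordinates. Since $a=\kappa^2/(1-\kappa^2)$, the Hermite coefficients $c_\alpha$ in dimension $d$ satisfy, with $z=1+\varepsilon$,
$$\sum_\alpha c_\alpha^2z^{\alpha_1+\dots+\alpha_d}=\big(1-a(z^2-1)\big)^{-d/2}\exp\Big(\frac{\varepsilon|y|^2/(4\sigma)}{1-\varepsilon(t-\sigma)/(2\sigma)}\Big),\tag{9}$$
provided that $a(z^2-1)<1$.

Take $\varepsilon=1/(5A)$. Then
$$a(z^2-1)\le2.2\,a\varepsilon<\tfrac12,\qquad \varepsilon\,\frac{t-\sigma}{2\sigma}\le\varepsilon\big(2a+\tfrac12\big)\le\tfrac12.$$
As $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$, the right side of (9) is at most $e^{2.2\varepsilon M}\le e^{M/(2A)}$. Also $\ln z\ge1/(6A)$. Summing $c_\alpha^2$ over degrees greater than $L-1$, we obtain for $L\ge1$
$$\|g_{t,y}-H(\sigma,L)\|\le\exp\Big(-\frac{L-1-3M}{12A}\Big).$$
Let $L^*=1+3M+12pA$. If $L\ge L^*$, then $L-1-3M\ge12pAL/L^*$, so the distance is at most $e^{-pL/L^*}\le(L^*/L)^p$. If $L<L^*$, the assertion follows from $\|g_{t,y}\|=1$. □

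By (4), Gaussians whose logarithmic scales differ by much more than $d^{-1/2}$ are nearly orthogonal. We therefore combine Hermite spaces at scales with this spacing. For $R>0$ put
$$\tau=\frac{R^2}{\rho^2},\qquad\sigma_j=\tau\Big(1+\frac\ell d\Big)e^{j/\sqrt d},\qquad L_j=\frac\ell{10}\,e^{-j/(4\sqrt d)},\qquad V_R=\sum_{j\ge0}H(\sigma_j,L_j).$$

**Proposition 3.2.** $\dim V_R\le n/2$.

**Proof.** For every integer $L\ge1$,
$$\frac{D(10L)}{D(L)}=10\prod_{i=1}^{d-1}\frac{10L+i}{L+i}\ge10\prod_{i=1}^{d-1}\frac{2+i}{1+i}=5(d+1)\ge10\sqrt d.$$
Moreover, $D(L)/L$ is nondecreasing. Hence
$$10\sqrt d\,D(\lfloor L_j\rfloor)\le D(10\lfloor L_j\rfloor)\le\frac{10L_j}{\ell}D(\ell)\le n\,e^{-j/(4\sqrt d)}.$$
Finally, $\sum_{j\ge0}e^{-j/(4\sqrt d)}\le1+4\sqrt d\le5\sqrt d$. □

The next proposition averages the distance from $V_R$ over the Gaussians that make up a translate of $\beta_r$.

**Proposition 3.3.** *For all $R>0$ and $y\in\mathbb R^d$,*
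$$\int_0^\infty\|g_{t,y}-V_R\|\,\varphi_s(t)\,dt\le K\Big(\frac{\max\{R,|y|^2/R\}}{\rho}\Big)^s,$$
*where*
$$K=\big(240(1+4s/d)\big)^{2s}\,\frac{2+\omega^{2s}\Gamma(s+1)}{\Gamma(s/2+1)},\qquad\omega=\frac{1+4s}{1+4s/d}\cdot\frac{\rho}{R\ell}.$$

**Proof.** Put
$$p=4s,\qquad v=\max\{1,|y|^2/R^2\},\qquad T=\big(240(1+p/d)\big)^4v^2\tau.$$
We claim that for all $t>0$,
$$\|g_{t,y}-V_R\|\le\min\{1,(T/t)^s\}+\omega^{2s}(Tt)^{s/2}.\tag{10}$$
This is trivial for $t\le T$. For $t>T$, set $u=t/\tau\ge v$, $\theta=\sqrt{v/u}\le1$, and
$$\sigma^*=t(1+\theta\ell/d)=\tau\big(u+\sqrt{uv}\,\ell/d\big).$$
Then $\sigma_0\le\sigma^*\le u\sigma_0$. Choose $j\ge0$ with $\sigma_j\le\sigma^*<\sigma_{j+1}$. Since $e^{j/\sqrt d}\le u$, we have $L_j\ge\ell u^{-1/4}/10$.

We apply Proposition 3.1 with $\sigma=\sigma_j$. Here $a=\sinh^2(\frac12\ln(\sigma_j/t))$ and $te^{-1/\sqrt d}\le\sigma_j\le\sigma^*$. Thus
$$a\le\max\Big\{\sinh^2\frac1{2\sqrt d},\ \frac{(\theta\ell/d)^2}{4(1+\theta\ell/d)}\Big\}\le\frac1d+\frac{\theta\ell}{4d}.$$
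Furthermore,
$$|y|^2\le vR^2=\theta^2t\,\ell(1+\ell/d)\le\theta\ell\sigma^*\le e\,\theta\ell\sigma_j.$$
Consequently $M\le1+\theta\ell$, and we may take $A=1+\theta\ell/d$. This gives
$$1+3M+12pA\le12\big(1+p+\theta\ell(1+p/d)\big)=12\,\ell\,(1+p/d)\,(\theta+\omega\sqrt\tau).$$
Now $u^{1/4}\theta=(v^2\tau/t)^{1/4}$ and $u^{1/4}\sqrt\tau\le(v^2\tau t)^{1/4}$. Therefore
$$\frac{1+3M+12pA}{L_j}\le\max\big\{(T/t)^{1/4},\ \omega(Tt)^{1/4}\big\}.$$
Raise this to the power $p=4s$. Since the distance is also at most $1$, and $\min\{1,x\}\le\sqrt x$, we obtain (10).

Using $e^{-t}\le1$, the integral of the first term of (10) against $\varphi_s$ is at most $2T^{s/2}/\Gamma(s/2+1)$. The integral of the second is
$$\omega^{2s}T^{s/2}\frac{\Gamma(s)}{\Gamma(s/2)}\le\omega^{2s}T^{s/2}\frac{\Gamma(s+1)}{\Gamma(s/2+1)}.$$
It remains to note that $v\sqrt\tau=\max\{R,|y|^2/R\}/\rho$. □

## 4. Upper bounds for smooth functions

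Let $f=w*\beta_r$ with $w\in\mathcal L^1$. Apply Theorem 2.2 to (6) with $V=V_R$. By Propositions 3.2 and 3.3, for every $R>0$,
$$\|f-\operatorname{span}_nG\|\le k\sqrt{\frac2n}\int|w(y)|\min\Big\{1,\ K\Big(\frac{\max\{R,|y|^2/R\}}{\rho}\Big)^s\Big\}dy.\tag{11}$$

**Theorem 4.1.** *Let $r>d/2$, $w\in\mathcal L^1$ and $f=w*\beta_r$. For every $n\ge1$ and $R\ge1$,*
$$\|f-\operatorname{span}_nG\|\le C_s\,\frac{k(r,d)}{(n+\sqrt d)^{1/2}}\int|w(y)|\,\min\Big\{1,\frac{\max\{R,|y|^2/R\}}{\rho(n,d)}\Big\}^s\,dy.$$

**Proof.** Since $\rho\le\sqrt2\,\ell$ and $R\ge1$, we have $\omega\le\sqrt2(1+4s)$, and so $K\le C_s$. Thus (11) proves the theorem for $n\ge\sqrt d$.

For $n<\sqrt d$, Lemma 2.1(i) shows that the integral is at least $2^{-s/2}\|w\|_1$. The zero network then suffices, because (7) gives $\|f\|\le\|\beta_r\|\,\|w\|_1\le C_skd^{-1/4}\|w\|_1$. □

The integral in Theorem 4.1 never exceeds the Bessel norm $\|w\|_1$, and for each $w$ it tends to zero as $n\to\infty$. If $\int|y|^{2s}|w(y)|\,dy\le R^{2s}\|w\|_1$, the integral is at most $2\min\{1,R/\rho\}^s\|w\|_1$. So the upper bound of order (2) requires only a moment condition.

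For weights supported in a cube, the dependence on $r$ can be made explicit as well.

**Theorem 4.2.** *Let $r>d/2$ and $b\ge1$, let $w\in\mathcal L^1$ vanish outside $[-b,b]^d$, and let $f=w*\beta_r$. For every $n\ge1$,*
$$\|f-\operatorname{span}_nG\|\le5\,(6000\,r/d)^{2s}\,b^s\,k(r,d)\,n^{-r/d}\,\|w\|_1.$$

**Proof.** If $n<2^d$, then $n^{-1/2}\le2^sn^{-r/d}$, and Theorem 2.2 with $V=\{0\}$ suffices.

Let $n\ge2^d$ and take $R=b\sqrt{6d(1+s)}$, so that $|y|\le R$ on the cube. By Lemma 2.1(iii), $\rho/\ell=(1/\ell+1/d)^{1/2}\le\sqrt{6/d}$. Since $(1+4s)/(1+4s/d)\le d$, it follows that $\omega\le(1+s)^{-1/2}$. By (8) and $1+4s/d\le4r/d$,
$$K\le3\,(960\,r/d)^{2s}\Big(\frac{2e}{1+s}\Big)^{s/2}.$$
Lemma 2.1(iii) also gives $R/\rho\le6eb\sqrt{1+s}\,n^{-1/d}$. Insert both bounds in (11), and use $3\sqrt2<5$ and $960^2\cdot6e\sqrt{2e}<6000^2$. □

So far the gain has come from the wide Gaussians in (6). For square-integrable weights whose support has finite measure, a gain comes from the narrow ones.

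**Theorem 4.3.** *Let $r>d/2$, let $w\in\mathcal L^2$ vanish outside a set of measure $\nu\in(0,\infty)$, and let $f=w*\beta_r$. With $b=\nu^{2/d}/(8\pi e)$,*
$$\|f-\operatorname{span}_nG\|\le k(r,d)\,\nu^{1/2}\|w\|\int_0^\infty\min\Big\{n^{-1/2},\ \exp\Big(-\frac{db}{4(b+t)}\Big)\Big\}\varphi_s(t)\,dt.$$
*If $\nu\ge1$ and $n\ge2$, the integral is at most*
$$(1+2^{s/2})\,n^{-1/2}\exp\Big(-\frac{\min\{\sqrt d,\ d/\ln n\}}{128\pi e}\Big).$$

**Proof.** Let $E$ be the set of measure $\nu$, and put $q=1+t/b$. By (4), the inequality $2|w(y)w(y')|\le w(y)^2+w(y')^2$, and Hölder's inequality,
$$\|w*g_{t,0}\|^2\le\|w\|^2\sup_y\int_Ee^{-|y-y'|^2/(8t)}dy'\le\|w\|^2\,\nu\Big(\frac{t}{ebq}\Big)^{d/(2q)}\le\|w\|^2\,\nu\,e^{-d/(2q)}.$$
In (6), discard the values of $t$ with $e^{-d/(4q)}\le n^{-1/2}$, and bound their contribution by this estimate. To the rest apply Theorem 2.2 with $V=\{0\}$, using $\|w\|_1\le\nu^{1/2}\|w\|$. This proves the first assertion.

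For the second, let $T=\min\{\sqrt d,d/\ln n\}/(64\pi e)$. The claim is trivial if $T\le1$. Otherwise, for $t\le T$,
$$\frac{db}{4(b+t)}\ge\frac{d}{64\pi eT}=\max\{\sqrt d,\ln n\}\ge\frac{T+\ln n}2.$$
For $t>T$, use $\int_T^\infty\varphi_s\le e^{-T/2}\int_0^\infty e^{t/2}\varphi_s(t)\,dt=2^{s/2}e^{-T/2}$. □

For fixed $s$, $\nu\ge1$ and $n$ polynomial in $d$, the ratio of this bound to that of [8, Theorem 4.4(ii)] is at most $C_se^{-c\sqrt d}$ for large $d$, with an absolute $c>0$.

## 5. Lower bounds and the worst-case error

For $1\le R\le\infty$, let
$$e_n(R)=\sup_{f\in\mathcal A_d(R)}\|f-\operatorname{span}_nG\|.$$
If $\sum_j|c_j|\le1$ and all $|z_j|<R$, mollification shows that the finite sum $\sum_jc_j\beta_r(\cdot-z_j)$ is an $\mathcal L^2$-limit of members of $\mathcal A_d(R)$ with continuous weights. Such sums may therefore serve as test functions, also under the continuity assumption made in [8].

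Our first tool is that a Gaussian has rank one when viewed as a kernel in two groups of variables. A different reduction to low-rank approximation, through moment matrices, was used for univariate Gaussian mixtures in [10].

**Proposition 5.1.** *Let $d\ge2$, $m=\lfloor d/2\rfloor$, $1\le R<\infty$, $0<\tau\le1$ and $I=[\tau/e,\tau]$. Let $Y$ be a random vector in $\mathbb R^m$ with $|Y|\le R/2$, and let $Q$ be an orthogonal projection on $\mathcal L^2(\mathbb R^m)$. Suppose that for all $t,t'\in I$ and all $y$ in the support of $Y$:*

(a) $\|Qg_{t,y}\|^2\ge1/2$;

(b) $|\langle Qg_{t,y},g_{t',y}\rangle|\le\langle g_{t,y},g_{t',y}\rangle$;

(c) $\mathbb E\,\langle Qg_{t,y},g_{t',Y}\rangle^2\le1/(32n)$.

*Then $e_n(R)\ge c_s\,k\,\tau^{s/2}(n+\sqrt d)^{-1/2}$.*

**Proof.** Let $N=\lceil192n/\sqrt m\rceil$, and let $y_1,\dots,y_N$ be independent copies of $Y$. The operator
$$S=\frac1N\sum_{j=1}^N\int_Ig_{t,y_j}\otimes g_{t,y_j}\,\frac{dt}t$$
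is positive and has trace one. We have
$$\|QSQ\|_{HS}^2=\frac1{N^2}\sum_{i,j}\int_I\int_I\langle Qg_{t,y_i},g_{t',y_j}\rangle^2\,\frac{dt}t\frac{dt'}{t'}.$$
By (b), (4) and (5), each double integral with $i=j$ is at most $\int_{\mathbb R}e^{-mu^2/9}du\le6/\sqrt m$. With (c), this gives $\mathbb E\|QSQ\|_{HS}^2\le1/(16n)$. Fix points $y_j$ for which $\|QSQ\|^2_{HS}\le1/(16n)$.

The $n$ largest eigenvalues of $QSQ$ then sum to at most $1/4$, whereas its trace is at least $1/2$ by (a). The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $S$ dominate those of $QSQ$. Hence $\sum_{i>n}\lambda_i\ge1/4$.

Divide $I$ into $J=\lceil\sqrt m\rceil$ intervals of equal logarithmic length, with geometric midpoints $t_i$. Let $W$ be the span of the $NJ$ functions $g_{t_i,y_j}$. By (4) and (5),
$$\|g_{t,y_j}-W\|^2\le\frac{m}{32J^2}\le\frac1{32}\qquad(t\in I).$$
The trace of $S$ on $W^\perp$ is thus at most $1/32$, and so $\sum_{i>NJ}\lambda_i\le1/32$. By the Cauchy–Schwarz inequality,
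$$\sum_{i>n}\lambda_i^2\ge\frac{(7/32)^2}{NJ}\ge\frac{(7/32)^2}{384n+2\sqrt m}.\tag{12}$$

Put $z_j=(y_j,y_j)$ if $d$ is even and $z_j=(y_j,y_j,0)$ if $d$ is odd. Then $|z_j|<R$. Let $f=N^{-1}\sum_j\beta_r(\cdot-z_j)$.

For even $d$ and $F\in\mathcal L^2(\mathbb R^d)$, let $\mathcal KF$ be the operator on $\mathcal L^2(\mathbb R^m)$ with kernel $F$. For odd $d$, first integrate $F$ against the univariate $g_{\tau,0}$ in the last variable. In both cases $\|\mathcal KF\|_{HS}\le\|F\|$, and $\mathcal KF$ has rank at most $n$ for $F\in\operatorname{span}_nG$. Moreover,
$$\mathcal Kg_{t,z_j}=\chi(t)\,g_{t,y_j}\otimes g_{t,y_j},$$
where $\chi>0$ everywhere and $\chi\ge1/2$ on $I$. Since $\varphi_s(t)\ge c_s\tau^{s/2}/t$ on $I$, formula (6) gives the operator inequality $\mathcal Kf\ge c_sk\tau^{s/2}S$. The assertion follows from monotonicity of eigenvalues, Schmidt's theorem and (12). □

We now choose $Y$ uniformly from a cube, and then from its vertices.

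**Proposition 5.2.** *Let $d\ge2$, $m=\lfloor d/2\rfloor$ and $1\le R<\infty$.*

(i) *For all $n$,*
$$e_n(R)\ge c_s\,k\,(n+\sqrt d)^{-1/2}\min\big\{1,R/(\sqrt d\,n^{1/m})\big\}^s.$$

(ii) *If $\ell\le10^{-4}d$, then*
$$e_n(R)\ge c_s\,k\,(n+\sqrt d)^{-1/2}\min\big\{1,R/\sqrt\ell\big\}^s.$$

**Proof.** Put $h=R/(2\sqrt m)$.

(i) Let $Y$ be uniform on $[-h,h]^m$ and let $Q$ be the identity. Conditions (a) and (b) are clear. By (4), the expectation in (c) is at most
$$\mathbb Ee^{-|y-Y|^2/(4\tau)}\le(\sqrt{\pi\tau}/h)^m.$$
So Proposition 5.1 applies with $\tau=\min\{1,\ h^2(32n)^{-2/m}/\pi\}$.

(ii) Let $L=2\ell$ and $\tau=\min\{1,R^2/(64L)\}$. Since $m\ge d/3$ and $d/\ell\ge10^4$, we have $8L\le m$ and
$$\binom mL\ge\Big(\frac d{6\ell}\Big)^{2\ell}\ge32\Big(\frac{2ed}\ell\Big)^\ell\ge32\binom{\ell+d}\ell>32n.\tag{13}$$
Let $Y=h\varepsilon$, with $\varepsilon$ uniform on $\{-1,1\}^m$.

For $U\subset\{1,\dots,m\}$, let $H_U$ be the space of functions that are odd in each variable indexed by $U$ and even in each of the others. These spaces are mutually orthogonal. Let $Q$ be the projection onto the sum of those with $|U|\ge L$.

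In one variable, write $g_{t,\pm h}=g_t^+\pm g_t^-$, with $g_t^+$ even and $g_t^-$ odd. By (4),
$$q_t:=\|g_t^-\|^2=\tfrac12\big(1-e^{-h^2/(2t)}\big).$$
For $t\in I$ we have $h^2/(2t)\ge8L/m$, and hence $2L/m\le q_t\le1/2$. Expanding the tensor product gives
$$g_{t,h\varepsilon}=\sum_U\Big(\prod_{i\in U}\varepsilon_i\Big)u_{t,U},\qquad u_{t,U}\in H_U,\qquad\|u_{t,U}\|^2=q_t^{|U|}(1-q_t)^{m-|U|}.$$

Thus $1-\|Qg_{t,y}\|^2$ is the probability that a binomial variable with mean $M=mq_t\ge2L$ is at most $L-1$. By Chebyshev's inequality this is at most $M/(M/2+1)^2\le1/2$, which proves (a).

Both $g_t^+$ and $g_t^-$ are positive on $(0,\infty)$. So every $\langle u_{t,U},u_{t',U}\rangle$ is nonnegative, which proves (b).

Finally, orthogonality of the sign products and Bessel's inequality give
$$\mathbb E\langle Qg_{t,y},g_{t',Y}\rangle^2=\sum_{|U|\ge L}\langle g_{t,y},u_{t',U}\rangle^2\le q_{t'}^L(1-q_{t'})^{m-L}\le\binom mL^{-1}.$$
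By (13) this proves (c), and Proposition 5.1 applies. □

The centers above occupy only half of the dimensions, which is too few when $n$ is much larger than $2^d$. In that range we count sign patterns, following Maiorov and Meir [11].

*Warren's theorem* [17] states that $N\ge v$ real polynomials of degree at most $\Delta$ in $v$ variables take at most $(4e\Delta N/v)^v$ sign vectors in $\{-1,1\}^N$. The bound also holds when zero is counted as positive. To see this, fix one point for each pattern and add a sufficiently small positive constant to every polynomial.

**Proposition 5.3.** *For $n\ge2^d$ and $1\le R<\infty$,*
$$e_n(R)\ge c_s\,(\log_2n)^{-2-s/d}\,k\,n^{-1/2}\min\{1,R/\rho\}^s.$$

**Proof.** Put
$$v=(d+2)n,\quad N=\lceil500\,v\log_2n\rceil,\quad M=\lceil N^{1/d}\rceil,\quad h=\frac R{M\sqrt d},\quad\tau=\min\Big\{1,\frac{h^2}{8\ln(10d)}\Big\}.$$
Choose distinct points $y_1,\dots,y_N$ in $h\{0,\dots,M-1\}^d$. They satisfy $|y_j|<R$.

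The matrices $K_t=\big(e^{-|y_i-y_j|^2/(4(t+\tau))}\big)_{i,j}$ are positive semidefinite. For $t\le\tau$, their off-diagonal row sums are at most
$$\Big(1+2\sum_{i\ge1}(10d)^{-i}\Big)^d-1\le e^{2/9}-1<\tfrac12,$$
so their eigenvalues lie in $[1/2,2]$. By (4) and (6), the matrix $B=(\langle\beta_r(\cdot-y_i),g_{\tau,y_j}\rangle)_{i,j}$ equals
$$k\int_0^\infty\cosh\big(\tfrac12\ln(t/\tau)\big)^{-d/2}K_t\,\varphi_s(t)\,dt.$$
Restricting to $\tau e^{-1/\sqrt d}\le t\le\tau$ and using (5), we see that its least eigenvalue $\lambda$ is at least $c_sk\tau^{s/2}d^{-1/2}$.

For $\varepsilon\in\{-1,1\}^N$, let $f_\varepsilon=N^{-1}\sum_j\varepsilon_j\beta_r(\cdot-y_j)$. For $F\in\operatorname{span}_nG$, let $u_F=(\langle F,g_{\tau,y_j}\rangle)_j$. Since $K_\tau$ is the Gram matrix of the $g_{\tau,y_j}$,
$$2\|f_\varepsilon-F\|^2\ge|N^{-1}B\varepsilon-u_F|^2\ge\lambda^2N^{-2}\,|\varepsilon-NB^{-1}u_F|^2.\tag{14}$$

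By (4), one term of $F$ contributes to $\langle F,g_{\tau,h\alpha}\rangle$ an amount
$$a\,z_1^{\alpha_1}\cdots z_d^{\alpha_d}\,z_0^{\alpha_1^2+\dots+\alpha_d^2},$$
with real $a,z_0,\dots,z_d$ independent of $\alpha$. Hence the coordinates of $NB^{-1}u_F$ are values of $N$ fixed polynomials in $v$ variables, of degree at most $dM^2$. We have $d\le v$ and $M\le N\le1000n^3$. So these polynomials take at most
$$(4eN^3)^v\le e^{30v\log_2n}<e^{N/8}$$
sign vectors.

By Hoeffding's inequality, the proportion of $\{-1,1\}^N$ within Hamming distance $N/4$ of a given vector is at most $e^{-N/8}$. Therefore some $\varepsilon$ differs from every one of these sign vectors in more than $N/4$ places. For this $\varepsilon$, (14) gives
$$\|f_\varepsilon-\operatorname{span}_nG\|\ge c_s\,k\,\tau^{s/2}(dN)^{-1/2}.$$

With an absolute $C$, we have $N\le Cdn\log_2n$ and $M\le C(n\log_2n)^{1/d}$. By Lemma 2.1(iii),
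$$\tau^{s/2}\ge c_s(\ln(10d))^{-s/2}(\log_2n)^{-s/d}\min\{1,R/\rho\}^s.$$
The assertion follows because $d(\ln(10d))^{s/2}\le C_sd^{3/2}\le C_s(\log_2n)^{3/2}$. □

We can now prove the main theorem.

**Theorem 5.4.** *Let $d\ge2$, $r=d/2+s$ with $s>0$, $n\ge1$ and $1\le R\le\infty$.*

(i) *If $n\le2^d$ or $R=\infty$, then*
$$e_n(R)\ \asymp_s\ \mathcal E(n,d,R)=\frac{k(r,d)}{(n+\sqrt d)^{1/2}}\min\Big\{1,\frac R{\rho(n,d)}\Big\}^s.$$

(ii) *If $n>2^d$ and $R<\infty$, then*
$$c_s(\log_2n)^{-2-s/d}\,\mathcal E(n,d,R)\le e_n(R)\le C_s\,\mathcal E(n,d,R).$$

**Proof.** All the upper bounds follow from Theorem 4.1. For $R=\infty$, bound the integral there by $\|w\|_1$. The lower bound in (ii) is Proposition 5.3. The lower bound for $R=\infty$ follows by letting $R\to\infty$ in Proposition 5.2(i).

Let $n\le2^d$ and $R<\infty$. If $\ell\le10^{-4}d$, use Proposition 5.2(ii) and $\sqrt\ell\le\rho$. Otherwise $\sqrt d\,n^{1/m}\le8\sqrt d\le800\rho$, and Proposition 5.2(i) applies. □

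We do not know whether the logarithmic factor in (ii) can be removed.

## 6. Tractability of Gaussian RBF approximation

A family of approximation problems is *strongly tractable with rate $\delta$* if its worst-case errors are at most $Cn^{-\delta}$, with $C$ independent of $n$ and $d$. The bound (1) gives the rate $1/2$, however large $r$ is.

Fix $\alpha>1/2$, let $r=\alpha d$, and consider weights with $\|w\|_1\le1$ supported in $[-1,1]^d$. By Theorem 4.2, the worst-case error is at most
$$a(\alpha,d)\,n^{-\alpha},\qquad a(\alpha,d)=5\,(6000\alpha)^{(2\alpha-1)d}\,k(\alpha d,d).$$
Once $s\ge2$, log-convexity of $\Gamma$ and (8) give
$$k(r,d)\le\frac{(\pi/2)^{d/4}}{\Gamma(1+d/4)}\le\Big(\frac{2\pi e}d\Big)^{d/4}.$$
Hence $a(\alpha,d)$ tends to zero faster than any exponential, and the problem is strongly tractable with rate $\alpha$. The cube contains the unit ball, so Proposition 5.3 shows that no larger rate is possible, even in a single dimension.

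This conclusion, like that of [8], concerns absolute errors and benefits from the smallness of $k(r,d)$. It is therefore useful also to compare the error with that of the zero network, which is $e_0=\|\beta_r\|$ on every class $\mathcal A_d(R)$. By (7) and Theorem 5.4, for $d\ge2$,
$$\frac{e_n(R)}{e_0}\asymp_s\Big(1+\frac n{\sqrt d}\Big)^{-1/2}\min\Big\{1,\frac R{\rho(n,d)}\Big\}^s$$
whenever $n\le2^d$ or $R=\infty$. In particular, let $\varepsilon$ be below a threshold depending only on $s$. On the whole unit ball of the Bessel-potential space $L^{1,r}$, the number of Gaussian units that is necessary and sufficient to reduce the initial error by the factor $\varepsilon$ is of order $\sqrt d\,\varepsilon^{-2}$.
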